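# Worst-Case Exponents for Nondegenerate Data Augmentation with Priors Between Two Dirichlet Densities

Claude

*Autonomous unpublished manuscript*

Key phrases. Data Augmentation, Mixing Time, Perturbed Prior, Fraction of Missing Information.

AMS Subject Classifications. 60J10, 62F15.

Running Title. Slow Priors for Data Augmentation.

## 1. Introduction.

Rosenthal [R] analyzed the Data Augmentation algorithm of Tanner and Wong [TW] for $n$ independent rolls of a $K$-sided die, each observed through known noise. With a uniform prior, he obtained convergence in $O(\log n)$ steps for coin-tossing, and for certain ranges of parameters when $K>2$. His paper ends with a remark extending these results to every fixed prior whose density lies between positive multiples of two Dirichlet densities. The two densities are allowed to have different parameters.

We show that this extension fails whenever the parameters differ, and we find the exact power of $n$ that must replace the logarithm in the worst case. Throughout, the noise matrix is positive and invertible, the observed frequencies are fixed and positive, and a generic nondegeneracy condition holds. The basic coin-tossing case of [R] is included.

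For example, the uniform prior and the Dirichlet$(\frac12,\dots,\frac12)$ prior each give convergence in $O(\log n)$ steps. Yet between multiples of these two densities there is a single prior which needs $n^{(K-1)/2-o(1)}$ steps for infinitely many $n$, and a positive power of $n$ for every large $n$. No prior between them has an exponent larger than $(K-1)/2$.

The exact answer depends on a second result, about chains started from a bounded density with respect to the posterior (a *warm start*). Multiply a Dirichlet prior by any function with values in $[1,n^\Delta]$. The perturbation argument of Holley and Stroock [HS] allows a slowdown by a factor $n^\Delta$. We prove that the worst slowdown is $n^{\rho\Delta+o(1)}$, where $\rho<1$ is the largest fraction of missing information.

The number $\rho$ is known as the local rate of the EM algorithm [DLR], and as the rate of Data Augmentation under a normal approximation [SR]. Here it appears as an exponent. Large-sample mixing bounds such as those of Ascolani and Zanella [AZ] require asymptotic normality of the posterior and a suitable start, so they do not address our question. Slow convergence is known to result from a mixture weight on the boundary [K], indistinguishable components [AMZ], imbalanced data [JSPD], and competing patterns in the data [WR]. In our examples the log-likelihood is strictly concave and every Dirichlet prior is fast. The idea that a narrow spike in the prior can trap a Gibbs sampler is familiar from variable selection [GM], and our lower bounds place such spikes at infinitely many scales.

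The paper is organized as follows. Section 2 states the results and collects the basic estimates. Section 3 constructs a prior which traps the chain at a vertex. Section 4 treats warm starts, and Section 5 proves the matching upper bound for arbitrary starts.

## 2. Preliminaries.

Let $K\ge2$, and let $p_{ab}=P(Y_i=b\mid X_i=a)$ form an invertible $K\times K$ matrix with positive entries. Let $\gamma_b$ be the proportion of the observations $Y_1,\dots,Y_n$ equal to $b$. The $\gamma_b$ are fixed positive rationals, and $n$ runs through the multiples of their common denominator. For $\theta$ in the probability simplex $\Sigma$, set

$$\eta_b(\theta)=\sum_a\theta_ap_{ab},\qquad q_{ab}(\theta)=\frac{\theta_ap_{ab}}{\eta_b(\theta)},\qquad g_a(\theta)=\sum_b\frac{\gamma_bp_{ab}}{\eta_b(\theta)},\qquad e_a(\theta)=\theta_ag_a(\theta).$$

Let $z$ be a prior density, not necessarily normalized. Given $\theta_k$, the algorithm imputes the $X_i$ independently from the laws $q_{\cdot Y_i}(\theta_k)$ and records their vector of counts $S=S_{k+1}$. It then draws $\theta_{k+1}$ with density proportional to $z(\theta)\prod_a\theta_a^{S_a}$. The posterior $\mu$ is stationary.

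Let $\tau_n(z)$ be the least $k$ for which the total variation distance $\|\mathcal L(\theta_k)-\mu\|$ is at most $1/4$ for every initial law. Define $\tau_n^w(z)$ in the same way, allowing only initial laws bounded by $3\mu$.

The function $\ell=\sum_b\gamma_b\log\eta_b$ is strongly concave and has gradient $g$. Let $f$ be its maximizer on $\Sigma$. The map $e$ is the dynamical system of [R]. A fixed point $u$ has $g_a(u)=1$ wherever $u_a>0$, so it maximizes $\ell$ on its own face. Thus there are finitely many fixed points. They include $f$ and all the vertices. Each fixed point $u\ne f$ has a coordinate with $u_a=0$ and $g_a(u)>1$. We assume throughout that

**(H)** $g_a(u)\ne1$ whenever $u$ is a fixed point and $u_a=0$.

Let $I=\{a:f_a>0\}$, and let $\mathcal T$ be the space of vectors supported on $I$ whose coordinates sum to zero. For $v\in\mathcal T$, put

$$\|v\|_f^2=\sum_{a\in I}\frac{v_a^2}{f_a},\qquad Q(v)=\sum_b\gamma_b\frac{(\sum_av_ap_{ab})^2}{\eta_b(f)^2}.$$

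These are the complete and the observed information. Omitting a maximum over an empty set, define

$$\rho=\max\Big\{\max_{a\notin I}g_a(f),\ \max_{v\in\mathcal T,\ \|v\|_f=1}\big(1-Q(v)\big)\Big\}.$$

This is the spectral radius of the derivative of $e$ at $f$. The difference $\|v\|_f^2-Q(v)$ is the $\gamma$-average over $b$ of the variance of $v_a/f_a$ under $q_{\cdot b}(f)$. Positivity, invertibility and (H) therefore give $0<\rho<1$.

Fix numbers $0\le\delta_a<\alpha_a$, and let $z_0(\theta)=\prod_a\theta_a^{\alpha_a-1}$. Let $\mathcal Z$ be the class of priors, independent of $n$, for which

$$z_0\le z\le Mz_0\prod_a\theta_a^{-\delta_a}\qquad\text{for some }M<\infty.$$

Up to normalization, these are the classes in the final remark of [R]. Set

$$\delta(u)=\sum_{a:\,u_a=0}\delta_a,\qquad \beta_1=\max\{\delta(u):u\text{ a vertex},\ u\ne f\},\qquad \beta=\max\{\beta_1,\ \rho\,\delta(f)\}.$$

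We call a prior *smooth* if it is $C^\infty$ on the interior of $\Sigma$.

**Theorem 1.** *Under the above assumptions, including (H):*

*(a) Every $z\in\mathcal Z$ has $\tau_n(z)\le n^{\beta+o(1)}$. If $f$ is not a vertex, or if all $\delta_a=0$, then $\tau_n(z)=O(n^\beta\log n)$.*

*(b) Some smooth $z\in\mathcal Z$ has $\limsup_n\log\tau_n(z)/\log n=\beta$.*

*(c) If $\beta_1>0$, some smooth $z\in\mathcal Z$ has $\tau_n(z)\ge n^{c_0\beta_1}$ for all large $n$. Here $c_0>0$ depends only on $\min p_{ab}$.*

*In particular, every prior in $\mathcal Z$ gives convergence in $O(\log n)$ steps if and only if all $\delta_a=0$.*

**Theorem 2.** *Under the same assumptions:*

*(a) For each $\Delta>0$,*

$$\sup\{\tau^w_n(z):z_0\le z\le n^\Delta z_0\}=n^{\rho\Delta+o(1)}.$$

*(b) Every $z\in\mathcal Z$ has $\limsup_n\log\tau_n^w(z)/\log n\le\rho\,\delta(f)$, and equality holds for some smooth $z\in\mathcal Z$.*

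**Remarks.**

1. Consider coin-tossing in the notation of [R], with error rates $0<s,t<\frac12$. Then (H) says that $\gamma\notin\{t,1-s\}$. Let the prior be bounded below by a multiple of Beta$(a_1,a_2)$ and above by a multiple of Beta$(b_1,b_2)$. If $t<\gamma<1-s$, then $\beta=\max(a_1-b_1,a_2-b_2)$. If $\gamma<t$, the exponent involves the data:
$$\beta=\max\Big\{\Big(\gamma\frac{1-s}{t}+(1-\gamma)\frac{s}{1-t}\Big)(a_1-b_1),\ a_2-b_2\Big\}.$$

2. For a given noise matrix, (H) fails only on a set of $\gamma$ of dimension at most $K-2$. Indeed, if it fails at a point $u$ with $j$ positive coordinates, then $u$ has $j-1$ free parameters, and the vector $(\gamma_b/\eta_b(u))_b$ satisfies $j+1$ independent linear equations.

Below, $c$ and $C$ are positive constants, independent of $n$, which may change from line to line. We take $n$ large, and write $|\alpha|=\sum\alpha_a$ and $|\delta|=\sum\delta_a$.

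We work mainly with the chain of counts. Put $D=\ell(f)-\ell$ and $L=e^{-nD}$. Let $\kappa_\theta$ be the law of the imputed counts given $\theta$, and let $m_\theta$ be the multinomial$(n,\theta)$ law. Bayes' rule gives

$$L(\theta)\kappa_\theta(S)=\omega(S)m_\theta(S),\tag{1}$$

where $\omega(S)$ is $e^{-n\ell(f)}$ times the average of $\prod_ip_{x_iY_i}$ over all sequences $(x_i)$ with counts $S$. Set

$$w_z(S)=\int zL\,\kappa_\theta(S)\,d\theta,\qquad Z_z=\int zL\,d\theta,\qquad \pi_z=w_z/Z_z.$$

The transition matrix $P_z$ of the counts is reversible for $\pi_z$ and nonnegative definite [LWK]. Its unnormalized Dirichlet form is

$$\mathcal E_z(h)=\sum_Sw_z\,h\,(h-P_zh)=\int zL\operatorname{Var}_{\kappa_\theta}(h)\,d\theta.\tag{2}$$

A subscript $0$ refers to $z_0$. By (2), $z\ge z_0$ implies $\mathcal E_z\ge\mathcal E_0$. The Dirichlet integral gives

$$w_0(S)\asymp\omega(S)\,n^{1-|\alpha|}\prod_a(S_a+1)^{\alpha_a-1}.\tag{3}$$

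Applying this also with parameters $\alpha_a-\delta_a$, we obtain for $z\in\mathcal Z$

$$w_z(S)\le Cw_0(S)\prod_a\Big(\frac n{S_a+1}\Big)^{\delta_a}.\tag{4}$$

Since $m_\theta(S)\le1$ and $m_{S/n}(S)\ge(n+1)^{-K}$, equations (1) and (3) also give, for $z\in\mathcal Z$ and all $\theta,S$,

$$n^{-C}L(\theta)\kappa_\theta(S)\le w_z(S)\le n^CL(S/n).\tag{5}$$

Say that $\mathrm P(\Lambda)$ holds if, for every $h$ with values in $[0,1]$,

$$Z_z\operatorname{Var}_{\pi_z}(h)\le\Lambda\,\mathcal E_z(h)+\epsilon_n,$$

where $\epsilon_n$ is independent of $h$ and tends to zero faster than every power of $n$. The next lemma records the standard uses of such weak Poincaré inequalities (see [ALPW]) and of bottlenecks (see [LP]).

**Lemma 3.** *(a) If $\mathrm P(\Lambda)$ holds with $\Lambda\ge1$, and $\mathcal L(S_1)\le B\pi_z$, then*

$$\|\mathcal L(\theta_{k+1})-\mu\|^2\le B\big((1-1/\Lambda)^k+\epsilon_n/Z_z\big).$$

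*(b) Let $H$ be a set of count vectors with $0<\pi_z(H)\le2/3$, and let $\Phi=\mathcal E_z(1_H)/w_z(H)$. Then $\tau_n+1\ge1/(12\Phi)$. If $\pi_z(H)\ge1/3$, the same bound holds for $\tau_n^w$.*

**Proof.** For (a), let $V_k=\operatorname{Var}_{\pi_z}(P_z^kh)$. The spectrum of $P_z$ lies in $[0,1]$, so

$$V_{k+1}\le V_k-\mathcal E_z(P_z^kh)/Z_z\le V_k-(V_k-\epsilon_n/Z_z)/\Lambda.$$

Now iterate, and use $|Eh(S_{k+1})-\pi_zh|^2\le BV_k$.

For (b), draw $S_0$ from $\pi_z(\cdot\mid H)$, and draw $\theta_0$ given $S_0$. Then $\mathcal L(\theta_0)\le\mu/\pi_z(H)$, and each step crosses from $H$ to $H^c$ with probability at most $\Phi$. Hence

$$\|\mathcal L(\theta_k)-\mu\|\ge P(S_{k+1}\in H)-\pi_z(H)\ge\tfrac13-(k+1)\Phi.\qquad∎$$

Near the boundary it helps to use the coordinates $x=\sqrt\theta$ on the unit sphere. In these coordinates $e$ becomes the smooth map $T_a(x)=x_a\sqrt{g_a(x^2)}$. We write $D(x)$ for $D(x^2)$, and $d(x)$ for the distance from $x$ to the nearest $\sqrt u$ with $u$ a fixed point.

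**Lemma 4.** *For nonnegative unit vectors $x,x'$ and every fixed point $u$,*

*(a) $|D(x)-D(\sqrt u)|\le C|x-\sqrt u|^2$;*

*(b) $D(x')\le D(x)-c\,d(x)^2+C|x'-T(x)|^2$;*

*(c) $D(x)\ge c|x-\sqrt f|^2$.*

**Proof.** The gradient of $D$ along the sphere has coordinates $2x_a(1-g_a)$. It vanishes at the fixed points, which gives (a) and $|\nabla D|\le Cd$.

We claim that $|T(x)-x|\ge c\,d(x)$. By compactness it suffices to check this for $\theta=x^2$ near a fixed point $u$. Put

$$y=\sum_{u_a=0}\theta_a,\qquad G^2=\sum_{u_a>0}(g_a(\theta)-1)^2.$$

By (H), $|T(x)-x|^2\ge c(y+G^2)$. Strong concavity gives

$$c|\theta-u|^2\le-\langle\theta-u,\ g(\theta)-g(u)\rangle\le|\theta-u|\,(G+Cy).$$

Thus $|x-\sqrt u|^2\le C|\theta-u|^2+y\le C(y+G^2)$, proving the claim.

Jensen's inequality gives the usual ascent property of EM:

$$\ell(e(\theta))-\ell(\theta)=\sum_b\gamma_b\log\sum_aq_{ab}g_a\ge\sum_ae_a\log g_a=\mathrm{KL}(e(\theta)\,\|\,\theta)\ge|T(x)-x|^2.$$

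Also $d(T(x))\le Cd(x)$. With $r=|x'-T(x)|$, Taylor's theorem at $T(x)$ now yields

$$D(x')\le D(x)-c\,d(x)^2+C\,d(x)r+Cr^2,$$

which implies (b). Taking $x'=T(x)$ proves (c) near $\sqrt f$, and compactness proves it elsewhere. ∎

Define

$$N=\{\theta:nD(\theta)\le\log^2n\},\qquad \Omega_n=n^{-(|I|-1)/2-\sum_{a\notin I}\alpha_a}.$$

By Lemma 4, $D(\theta)\asymp\sum_{a\in I}(\theta_a-f_a)^2+\sum_{a\notin I}\theta_a$. Integration gives

$$c\,\Omega_n\le Z_0\le n^{o(1)}\Omega_n,\qquad\int_Nz_0\le n^{o(1)}\Omega_n,\qquad\int_Nz\le n^{\delta(f)+o(1)}\Omega_n\quad(z\in\mathcal Z).\tag{6}$$

**Lemma 5.** *Let $z\in\mathcal Z$, and consider a step $S\to\theta\to S'$. Put $x=\sqrt{S/n}$ and $x'=\sqrt{S'/n}$. Uniformly in $S$ and $t>0$,*

$$P\big(|\sqrt\theta-x|+|x'-T(x)|>t/\sqrt n\big)\le Cn^{|\delta|}e^{-ct^2}.$$

*For $z=z_0$, the factor $n^{|\delta|}$ may be omitted.*

**Proof.** If $G$ is a gamma variable of unit scale, or a sum of independent indicators, Chernoff's bound gives

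$$P(|\sqrt G-\sqrt{EG}|>t)\le2e^{-t^2}.\tag{7}$$

Under $z_0$, the vector $\sqrt\theta$ is obtained by normalizing $(\sqrt{G_a})_a$ to unit length, where the $G_a$ are independent gamma variables of shapes $S_a+\alpha_a$. Thus (7) controls $|\sqrt\theta-x|$. Under $z$, the conditional density of $\theta$ is at most $Cn^{|\delta|}$ times the Dirichlet$(S+\alpha-\delta)$ density, by the computation giving (4), so the same argument applies. Finally, (7) controls $|x'-T(\sqrt\theta)|$, and $T$ is Lipschitz. ∎

## 3. The case of a start near a vertex.

Relabel the coordinates so that $\beta_1$ is attained at the vertex $\theta_K=1$, which is different from $f$. Suppose that $\Delta=\beta_1>0$, and write $r=1-\theta_K$. Choose a nonzero smooth function $0\le\chi\le1$ supported in $[1,2]$, and set

$$r_j=e^{-j^2},\qquad\psi(r)=\sum_{j\ge2}\chi(r/r_j),\qquad z=z_0\,\big(1+r^{-\Delta}\psi(r)\big).$$

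This prior is smooth. It belongs to $\mathcal Z$ because $\theta_a\le r$ for $a<K$. Its spikes lie far apart on a logarithmic scale, and the chain will have difficulty crossing the gaps between them.

**Proposition 6.** *For this prior, $\tau_n\ge n^{\Delta-o(1)}$ along a sequence of $n$. Also $\tau_n\ge n^{c_0\Delta}$ for all large $n$, where $c_0>0$ depends only on $\min p_{ab}$.*

**Proof.** Put $\alpha'=\sum_{a<K}\alpha_a$, which exceeds $\Delta$. Under $z_0$, the density of $r$ is proportional to $r^{\alpha'-1}(1-r)^{\alpha_K-1}$. For $1\le\sigma\le\log^2n$, let $H=\{S:n-S_K\le\sigma\}$. By (5) and (6), $\pi_z(H)\to0$.

Write $\omega_*=\omega(0,\dots,0,n)$. The largest $r_j\le1/n$ equals $n^{-1-o(1)}$. Keeping only this spike gives

$$w_z(H)\ge\omega_*\int z\,(1-r)^n\,d\theta\ge\omega_*\,n^{\Delta-\alpha'-o(1)}.$$

In the rest of the proof, $C$ depends only on $\min p_{ab}$. A sequence with counts in $H$ differs from $(K,\dots,K)$ in at most $\sigma$ places. Hence $\omega\le C^\sigma\omega_*$ on $H$, and (1) gives

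$$L\,\kappa_\theta(H)\le C^\sigma\omega_*\,P(\mathrm{Bin}(n,r)\le\sigma)\le(2C)^\sigma\omega_*\,e^{-nr/2}.$$

Under $\kappa_\theta$, the variable $n-S_K$ is a sum of independent indicators with mean at most $Cnr$. Therefore $\kappa_\theta(H^c)\le(Cnr/\sigma)^\sigma$.

Suppose that $A>1$ and

$$\psi(r)=0\quad\text{whenever}\quad\sigma/A\le nr\le A\sigma.\tag{8}$$

On the support of $\psi$, either $\kappa_\theta(H^c)\le(C/A)^\sigma$ or $e^{-nr/4}\le(4/A)^\sigma$. In both cases,

$$e^{-nr/2}\kappa_\theta(H^c)\le(C/A)^\sigma e^{-nr/4}.$$

Now $\mathcal E_z(1_H)=\int zL\,\kappa_\theta(H)\kappa_\theta(H^c)$, while

$$\int z_0e^{-nr/2}=O(n^{-\alpha'}),\qquad\int z_0r^{-\Delta}e^{-nr/4}=O(n^{\Delta-\alpha'}).$$

We conclude that

$$\Phi\le n^{o(1)}C_0^\sigma\,(n^{-\Delta}+A^{-\sigma}),\tag{9}$$

where $C_0\ge1$ depends only on $\min p_{ab}$.

For the first assertion, take $n$ with $1\le nr_j\le2$. Set $\sigma=\log n/\sqrt{\log\log n}$ and $A=\sqrt\sigma$. Each spike has either $nr\le4$ or $nr\ge e^{\sqrt{\log n}}$, so (8) holds. Moreover $C_0^\sigma=n^{o(1)}$, and $A^{-\sigma}$ is smaller than every power of $n$. Thus $\Phi\le n^{-\Delta+o(1)}$.

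For the second assertion, set

$$A=eC_0,\qquad\sigma_1=\frac{\Delta\log n}{\log A},\qquad\sigma_2=\frac{\sigma_1}{3A^2}.$$

The two intervals $[\sigma_i/A,A\sigma_i]$ are separated by a factor of $3$, so no spike meets both. For large $n$ at most one spike meets their union, since $r_{j-1}/r_j\to\infty$. Hence (8) holds for one of $\sigma_1,\sigma_2$. For that choice $n^{-\Delta}\le A^{-\sigma}$, and (9) gives $\Phi\le n^{o(1)}e^{-\sigma_2}$.

Lemma 3(b) proves both assertions, with $c_0=1/(4A^2\log A)$. ∎

**Remark.** The final remark of [R] argues that it suffices for the new parameter to be concentrated within $O(n^{-1/2})$ of $S/n$. However, parts (1) and (2) of Lemma 4 in [R] need control at distance $1/n$ from an endpoint, where our spikes act. The theorem of [R] for coin-tossing with a uniform prior is not affected by this example.

## 4. The case of a warm start.

We begin with the Dirichlet prior itself. The passage from a drift condition to a Poincaré inequality follows [BBCG] and [TM].

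**Lemma 7.** *The prior $z_0$ satisfies $\mathrm P(C)$. Every $z\in\mathcal Z$ satisfies $\mathrm P(Cn^{\delta(f)})$.*

**Proof.** Let $W(S)=1+nD(S/n)$. Let $U$ consist of those $S$ for which $S/n$ lies in a fixed small neighbourhood of $f$. Lemmas 4 and 5 give $P_0W\le(1-2c)W+C$ on $U$. Off $U$ we have $P_0W\le Cn\le CW$. So, with $F=\{W\le C'\}$ for a large constant $C'$,

$$P_0W/W\le1-c+C\,1_{F\cup U^c}.$$

For any function $h$,

$$2h(S)h(S')\le h(S)^2\frac{W(S')}{W(S)}+h(S')^2\frac{W(S)}{W(S')}.$$

By reversibility this gives $\sum w_0h^2(1-P_0W/W)\le\mathcal E_0(h)$. Hence

$$c\sum w_0h^2\le\mathcal E_0(h)+C\sum_{F\cup U^c}w_0h^2.\tag{10}$$

For $S,S'\in F$, Lemma 4(c) gives $|\sqrt S-\sqrt{S'}|\le C$. The gamma shapes $s=S_a+\alpha_a$ and $s'=S'_a+\alpha_a$ therefore satisfy $(s-s')^2\le C\min(s,s')$. The Hellinger affinity of the corresponding laws is $\Gamma(\frac{s+s'}2)/\sqrt{\Gamma(s)\Gamma(s')}$. It is bounded below, because $(\log\Gamma)''(s)\le C/s$ for $s\ge\min_a\alpha_a$.

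Thus $P_0(S,\cdot)$ and $P_0(S',\cdot)$ have common mass at least $c$. It follows that

$$(h(S)-h(S'))^2\le C\big(G(S)+G(S')\big),\qquad G(S)=\sum_{S''}P_0(S,S'')\big(h(S'')-h(S)\big)^2.$$

Averaging over $S,S'\in F$ gives $\sum_Fw_0(h-h_F)^2\le C\mathcal E_0(h)$, where $h_F$ is the $w_0$-mean of $h$ on $F$. By (5), $w_0(U^c)$ is exponentially small. Applying (10) to $h-h_F$ proves the first assertion.

For the second, (4) gives $w_z\le Cn^{\delta(f)}w_0$ on $U$. Also $w_z(U^c)$ is exponentially small, and $\mathcal E_0\le\mathcal E_z$. ∎

The last step was the Holley–Stroock argument, and we now improve it. From a point $\theta$, we ask the imputation to behave as if the parameter were a point $\theta'$ closer to $f$. Gaining a factor $n^{(1-\rho)\Delta}$ in likelihood this way costs at most about $n^{\rho\Delta}$ in probability. After this gain, the advantage $n^\Delta$ supplied by the prior has also been reduced to $n^{\rho\Delta}$.

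To make this precise, let

$$J(\theta',\theta)=\sum_b\gamma_b\,\mathrm{KL}\big(q_{\cdot b}(\theta')\,\|\,q_{\cdot b}(\theta)\big).$$

Since $e(f)=f$, we have $J(f,\theta)=\mathrm{KL}(f\|\theta)-D(\theta)$. Let $y=\sum_{a\notin I}\theta_a$, and let $v$ be the orthogonal projection of $\theta-f$ on $\mathcal T$. As $\theta\to f$,

$$\begin{aligned}\mathrm{KL}(f\|\theta)&=y+\tfrac12\|v\|_f^2+o(y+|v|^2),\\ D(\theta)&=\sum_{a\notin I}(1-g_a(f))\theta_a+\tfrac12Q(v)+o(y+|v|^2).\end{aligned}\tag{11}$$

Consequently $D(\theta)\ge(1-\rho-o(1))\,\mathrm{KL}(f\|\theta)$, and

$$J(f,\theta)\le\Big(\frac\rho{1-\rho}+o(1)\Big)D(\theta).\tag{12}$$

**Lemma 8.** *Let $\Delta\ge0$. Suppose that $z$, which may depend on $n$, satisfies*

$$z\ge z_0,\qquad\int z\le n^C,\qquad\int_Nz\le n^{\Delta+o(1)}\Omega_n.$$

*Then $\mathrm P(n^{\rho\Delta+o(1)})$ holds.*

**Proof.** Fix $h$ with values in $[0,1]$. Let $\bar h(\theta)$ be its mean under $\kappa_\theta$, and let $\operatorname{med}(\theta)$ be a median. For $\theta\in N\setminus\{f\}$ in the interior of $\Sigma$, set

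$$t=\min\Big\{1,\ \frac{(1-\rho)\Delta\log n}{nD(\theta)}\Big\},\qquad\theta'=tf+(1-t)\theta.$$

Since $D$ is convex, $\theta'\in N$, and

$$\text{either }\theta'=f\quad\text{or}\quad L(\theta)\le n^{-(1-\rho)\Delta}L(\theta').\tag{13}$$

We prove two estimates, both uniform in $h$ and $\theta$.

**Claim 1.** $\big(\bar h(\theta)-\operatorname{med}(\theta')\big)^2\le n^{\rho\Delta+o(1)}\operatorname{Var}_{\kappa_\theta}(h)$.

The law $q_{\cdot b}(\theta')$ is a mixture of $q_{\cdot b}(f)$ and $q_{\cdot b}(\theta)$. The first has weight $t\eta_b(f)/\eta_b(\theta')=(1+o(1))t$. Convexity of relative entropy and (12) give

$$nJ(\theta',\theta)\le(1+o(1))\,tnJ(f,\theta)\le(\rho\Delta+o(1))\log n.$$

Write $J=J(\theta',\theta)$. Under imputation from $\theta'$, the log-likelihood ratio against imputation from $\theta$ is a sum of independent terms with total mean $nJ$. Each ratio $r=q_{ab}(\theta')/q_{ab}(\theta)$ lies in $[0,2]$, where $r\log^2r\le C(r\log r-r+1)$. So the variance of this sum is at most $CnJ$. By Chebyshev's inequality, $\kappa_{\theta'}(E)\ge\frac12$ implies

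$$\kappa_\theta(E)\ge\tfrac14e^{-nJ-C\sqrt{nJ}}\ge n^{-\rho\Delta-o(1)}.$$

This applies to both $\{h\ge\operatorname{med}(\theta')\}$ and $\{h\le\operatorname{med}(\theta')\}$. On one of these events, $|h-\bar h(\theta)|\ge|\operatorname{med}(\theta')-\bar h(\theta)|$. Claim 1 follows.

**Claim 2.** $\Omega_nL(\theta')\big(\operatorname{med}(\theta')-\operatorname{med}(f)\big)^2\le n^{o(1)}Z_0\operatorname{Var}_{\pi_0}(h)$.

By Lemma 4(c) and (7), with $\kappa_{\theta'}$-probability $1-o(1)$ we have $S_a\ge cn$ for $a\in I$ and $S_a\le C\log^2n$ for $a\notin I$. For such $S$, Stirling's formula and (3) give

$$m_{\theta'}(S)\le m_{S/n}(S)\le Cn^{-(|I|-1)/2},\qquad w_0(S)\ge\omega(S)\,\Omega_n\,n^{-(|I|-1)/2-o(1)}.$$

By (1), every event $E$ with $\kappa_{\theta'}(E)\ge\frac12$ therefore has $w_0(E)\ge n^{-o(1)}\Omega_nL(\theta')$. Using the two median events again,

$$\Omega_nL(\theta')\big(\operatorname{med}(\theta')-\pi_0h\big)^2\le n^{o(1)}Z_0\operatorname{Var}_{\pi_0}(h).$$

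The same bound holds with $f$ in place of $\theta'$. Since $L(f)=1\ge L(\theta')$, Claim 2 follows.

Combining the claims with (13), we get

$$L(\theta)\big(\bar h(\theta)-\operatorname{med}(f)\big)^2\le n^{\rho\Delta+o(1)}L(\theta)\operatorname{Var}_{\kappa_\theta}(h)+n^{-(1-\rho)\Delta+o(1)}\,\Omega_n^{-1}Z_0\operatorname{Var}_{\pi_0}(h).$$

Integrate this against $z$ over $N$, and use $L\le e^{-\log^2n}$ elsewhere. Then

$$\begin{aligned}Z_z\operatorname{Var}_{\pi_z}(h)&\le\mathcal E_z(h)+\int zL\,\big(\bar h-\operatorname{med}(f)\big)^2\\&\le n^{\rho\Delta+o(1)}\big(\mathcal E_z(h)+Z_0\operatorname{Var}_{\pi_0}(h)\big)+n^Ce^{-\log^2n}.\end{aligned}$$

Lemma 7 and $\mathcal E_0\le\mathcal E_z$ complete the proof. ∎

To see that this exponent cannot be lowered, we split the posterior between two small boxes.

**Lemma 9.** *Let $\Delta>0$ and $R_n=n^{\Delta+o(1)}$. For all large $n$, there is a smooth function $0\le\varphi_n\le R_nz_0$ with the following properties. Its support is a compact subset of the interior of $\Sigma$, on which $|\sqrt\theta-\sqrt f|^2\le C\log n/n$. Uniformly over $z_1\ge0$ with $\int z_1L\le Z_0+2\Omega_n$,*

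$$\tau^w_n(z_1+\varphi_n)\ge n^{\rho\Delta-o(1)}.$$

**Proof.** For centres $\theta^\pm$ chosen below, let $B_\pm$ consist of the $\theta\in\Sigma$ with

$$1/n<\theta_a-\theta_a^\pm<2/n\quad(a\notin I),\qquad|\theta_a-\theta^\pm_a|<n^{-1/2}\quad(a\in I).$$

We shall find centres and a set $H$ such that $L\ge n^{-(1-\rho)\Delta-o(1)}$ on both boxes, and

$$\sup_{B_+}\kappa_\theta(H^c)+\sup_{B_-}\kappa_\theta(H)\le n^{-\rho\Delta+o(1)}.\tag{14}$$

In both cases below, the bound on $L$ follows from (11).

Suppose first that $\rho=g_a(f)$ for some $a\notin I$. Take $\theta^-=f$. Let $\theta^+$ lie a fraction $\Delta\log n/n$ of the way from $f$ to the vertex $a$. Set $H=\{S_a>\sigma\}$, where $\sigma=\log n/\sqrt{\log\log n}$. On $B_+$, the mean of $S_a$ is $m=(\rho\Delta+o(1))\log n$, so

$$\kappa_\theta(H^c)\le e^{-m}(em/\sigma)^\sigma=n^{-\rho\Delta+o(1)}.$$

On $B_-$ the mean is bounded, so $\kappa_\theta(H)\le(C/\sigma)^\sigma$. This is smaller than every power of $n$, and (14) holds.

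Otherwise, $\rho=1-Q(v)$ for some $v\in\mathcal T$ with $\|v\|_f=1$. Take $\theta^\pm=f\pm tv$, where $t=\sqrt{2\Delta\log n/n}$. Set

$$\xi(S)=\sum_{a\in I}S_av_a/f_a,\qquad H=\{\xi>0\}.$$

Under $\kappa_\theta$, $\xi$ is a sum of $n$ independent bounded variables. Expanding $e$ at $f$ shows that its mean on $B_\pm$ is

$$\pm\big(\|v\|_f^2-Q(v)+o(1)\big)nt=\pm(\rho+o(1))nt.$$

Its variance is $(\rho+o(1))n$. Bernstein's inequality bounds both probabilities in (14) by $\exp(-(\rho+o(1))nt^2/2)$, as required.

The boxes are disjoint, and $\int_{B_\pm}z_0=n^{o(1)}\Omega_n$. We can therefore choose smooth functions $0\le\varphi_\pm\le R_nz_0$, compactly supported in $B_\pm$, with

$$\int\varphi_+L=\int\varphi_-L\ge n^{\rho\Delta-o(1)}\Omega_n.$$

Equality of the integrals is arranged by scaling down the larger one.

Let $\varphi_n=\varphi_++\varphi_-$ and $z=z_1+\varphi_n$. By (6), $z_1$ contributes a fraction at most $n^{-\rho\Delta+o(1)}$ of $Z_z$. Hence (2) and (14) give

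$$\pi_z(H)\to\tfrac12,\qquad\mathcal E_z(1_H)/Z_z\le n^{-\rho\Delta+o(1)}.$$

Apply Lemma 3(b). ∎

**Proof of Theorem 2.** Both upper bounds follow from (6), Lemma 8, and Lemma 3(a) with $B=3$. The bound in (a) is uniform because Lemma 8 allows an arbitrary sequence of priors. The lower bound in (a) is Lemma 9 with $z_1=z_0$ and $R_n=n^\Delta-1$.

For the lower bound in (b), take $z=z_0$ if $\delta(f)=0$. Otherwise put $\Delta=\delta(f)$, and note that $f$ lies on the boundary of $\Sigma$. With $R_n=(n/\log^2n)^\Delta$, the functions in Lemma 9 satisfy $\varphi_n\le z_0\prod_a\theta_a^{-\delta_a}$ for large $n$. This envelope is integrable and the supports shrink to $f$, so $\int\varphi_n\to0$.

Choose $n_1<n_2<\cdots$ inductively so that the supports of the $\varphi_{n_j}$ are disjoint and, for $j\ge2$,

$$\int\varphi_{n_j}\le2^{-j}\Omega_{n_{j-1}},\qquad\sum_{i<j}\int\varphi_{n_i}e^{-n_jD}\le\Omega_{n_j}.$$

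The second condition can be met because each earlier support is at a positive distance from $f$.

Then $z=z_0+\sum_j\varphi_{n_j}$ belongs to $\mathcal Z$. It is smooth, since the supports accumulate only at $f$. At $n=n_j$, the function $z_1=z-\varphi_{n_j}$ satisfies the hypothesis of Lemma 9, which gives the required lower bound. ∎

**Remark.** At these sample sizes the difficulty persists even when the chain starts from the posterior. The set $H$ has probability close to $\frac12$, yet with probability tending to one the stationary chain makes no crossing between $H$ and $H^c$ during $n^{\rho\Delta-\epsilon}$ steps, for any fixed $\epsilon>0$.

## 5. The case of an arbitrary start.

It remains to bring the chain from an arbitrary point to the neighbourhood of $f$. A direct spectral gap bound would lose a factor of $n$, because some states have exponentially small probability. We instead follow the dynamical system, and compare Dirichlet forms only near its fixed points.

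Fix $z\in\mathcal Z$, and let $\epsilon^2=C_1\log n/n$. In the notation of Lemma 5, call a step *good* if

$$|\sqrt\theta-x|+|x'-T(x)|\le\epsilon.$$

Choose $C_1$ so that each step is good with probability at least $1-n^{-|\delta|-2}$. For a constant $R$ and a fixed point $u$, let

$$B_u=\{S:|\sqrt{S/n}-\sqrt u|\le R\epsilon\}.$$

**Lemma 10.** *Fix $R$ and a fixed point $u\ne f$. Uniformly over starting points in $B_u$, the chain leaves $B_u$ within $Cn^{\delta(u)}\log n$ steps with probability $1-o(1)$.*

**Proof.** Choose $a$ and $\lambda$ with $u_a=0$ and $1<\lambda<g_a(u)$. Put $W(S)=\lambda^{-S_a}$ and $n'=n+|\alpha|$.

First consider one step under $z_0$ from $S\in B_u$. By Lemma 5, $ng_a(\theta)\ge\lambda n'$ outside an event of probability $Ce^{-cn}$. When this inequality holds,

$$E[W(S')\mid\theta]\le e^{-(1-1/\lambda)ne_a(\theta)}\le e^{-(\lambda-1)n'\theta_a}.$$

Multiplying $\theta_a$ by an independent gamma variable of shape $n'$ produces a gamma variable of shape $S_a+\alpha_a$. Jensen's inequality therefore gives

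$$Ee^{-(\lambda-1)n'\theta_a}\le\lambda^{-S_a-\alpha_a}.$$

Since $S_a=O(\log n)$ on $B_u$, the exceptional event is negligible compared with $W(S)$. Thus $P_0W\le(1-c)W$ on $B_u$.

It follows that the restriction of $P_0$ to $B_u$ has spectral radius at most $1-c$. By (4), every $h$ supported in $B_u$ then satisfies

$$\mathcal E_z(h)\ge\mathcal E_0(h)\ge c\sum w_0h^2\ge cn^{-\delta(u)}\sum w_zh^2.$$

Hence the chain $P_z$, started from $\pi_z(\cdot\mid B_u)$, stays in $B_u$ for $k$ steps with probability at most $(1-cn^{-\delta(u)})^k$.

Now start $P_z$ at any point of $B_u$. With probability $1-o(1)$, the next parameter satisfies $|\sqrt\theta-\sqrt u|\le(R+1)\epsilon$. Lemma 4(a) and (5) then give

$$L(\theta)\ge n^{-C}L(u),\qquad w_z(B_u)\le n^CL(u).$$

By (5) again, $\kappa_\theta\le n^C\pi_z(\cdot\mid B_u)$ on $B_u$. The probability of staying for $k+1$ steps is therefore at most $o(1)+n^C(1-cn^{-\delta(u)})^k$. ∎

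**Proof of Theorem 1.** Part (c) is contained in Proposition 6. Part (b) follows from part (a), Proposition 6 and Theorem 2(b), since $\tau_n\ge\tau_n^w$. The final assertion follows because $\rho>0$, so that $\beta=0$ exactly when all $\delta_a=0$.

To prove (a), let $\mathcal C$ be the finite set of values of $D$ at fixed points. Write $x_k=\sqrt{S_k/n}$ and $D_k=D(x_k)$. By Lemma 4, there are constants $c_1,C_2>0$ and $0<c_2<1$ such that every good step satisfies

$$D_{k+1}\le D_k-c_1d(x_k)^2+C_2\epsilon^2\le D_k-c_2\operatorname{dist}(D_k,\mathcal C)+C_2\epsilon^2.\tag{15}$$

Put $\zeta=2C_2\epsilon^2/c_2$, and call $[y-\zeta,y+\zeta]$ the *window* at $y\in\mathcal C$. Choose the constant $R$ so that $(c_1R^2-C_2)\epsilon^2>2\zeta$. We describe the path as long as its steps are good.

The last expression in (15) is increasing in $D_k$, and is smaller than $D_k$ at the endpoints of each window. So once $D_k$ is at or below such an endpoint, it remains there.

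Outside the windows, $D_k$ decreases by at least $\frac12c_2\operatorname{dist}(D_k,\mathcal C)$ per step. Between consecutive points of $\mathcal C$, its distance from the upper point first grows geometrically, and then its distance to the lower point shrinks geometrically. The total time outside the windows is therefore $O(\log n)$.

Consider the first visit to the window at some $y>0$. If the state lies in none of the sets $B_u$, the first inequality in (15) takes it below that window in one step. Otherwise it lies in some $B_u$ with $u\ne f$. On leaving $B_u$ by a good step, it is still within $O(\epsilon)$ of $\sqrt u$, so it lies in none of these sets. One more step puts it below the window. Thus each window with $y>0$ requires at most one of the waits bounded in Lemma 10.

The face of any fixed point $u\ne f$ contains a vertex other than $f$, so $\delta(u)\le\beta_1$. Since $\beta_1\le|\delta|$, the first $Cn^{\beta_1}\log n$ steps are all good with probability $1-o(1)$. We conclude that, from every start, the chain reaches $D_k\le\zeta$ within $Cn^{\beta_1}\log n$ steps with probability $1-o(1)$.

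By Lemma 4, the parameter drawn in the next good step has $L(\theta)\ge n^{-C}$. Since $Z_z\le\int z\le C$, inequality (5) gives $\kappa_\theta\le n^C\pi_z$. Whenever $\mathrm P(\Lambda)$ holds with $\Lambda\ge1$, the strong Markov property and Lemma 3(a) now yield

$$\tau_n(z)\le C\,(n^{\beta_1}+\Lambda)\log n.$$

Lemma 8 and (6) allow $\Lambda=n^{\rho\delta(f)+o(1)}$, which gives $\tau_n(z)\le n^{\beta+o(1)}$. If $f$ is not a vertex, or all $\delta_a=0$, then $\delta(f)\le\beta_1=\beta$. In that case Lemma 7 allows $\Lambda=Cn^\beta$, which gives $\tau_n(z)=O(n^\beta\log n)$. ∎

We close with two limitations of these results.

**Remarks.**

1. A single prior attains the exponent $\beta$ along a sequence of sample sizes. We have not determined the largest exponent that one prior can maintain at *every* large $n$. Theorem 1(c) shows that it is positive whenever $\beta_1>0$.

2. We make no claim when (H) fails. Kamatani [K] found a time scale of $\sqrt n$ for a two-component mixture with a beta prior when the true weight is zero, so different exponents should be expected there.

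## REFERENCES

[ALPW] C. Andrieu, A. Lee, S. Power, and A.Q. Wang (2022), *Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC,* Ann. Statist. **50**, 3592–3618.

[AMZ] F. Ascolani, P. Manildo, and G. Zanella (2026), *A fast non-reversible sampler for Bayesian mixture models,* arXiv:2510.03226.

[AZ] F. Ascolani and G. Zanella (2024), *Dimension-free mixing times of Gibbs samplers for Bayesian hierarchical models,* Ann. Statist. **52**, 869–894.

[BBCG] D. Bakry, F. Barthe, P. Cattiaux, and A. Guillin (2008), *A simple proof of the Poincaré inequality for a large class of probability measures,* Electron. Commun. Probab. **13**, 60–66.

[DLR] A.P. Dempster, N.M. Laird, and D.B. Rubin (1977), *Maximum likelihood from incomplete data via the EM algorithm,* J. Roy. Statist. Soc. B **39**, 1–38.

[GM] E.I. George and R.E. McCulloch (1997), *Approaches for Bayesian variable selection,* Statist. Sinica **7**, 339–373.

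[HS] R. Holley and D. Stroock (1987), *Logarithmic Sobolev inequalities and stochastic Ising models,* J. Statist. Phys. **46**, 1159–1194.

[JSPD] J.E. Johndrow, A. Smith, N. Pillai, and D.B. Dunson (2019), *MCMC for imbalanced categorical data,* J. Amer. Statist. Assoc. **114**, 1394–1403.

[K] K. Kamatani (2011), *Weak consistency of Markov chain Monte Carlo methods,* arXiv:1103.5679.

[LP] D.A. Levin and Y. Peres (2017), *Markov Chains and Mixing Times,* 2nd ed., American Mathematical Society.

[LWK] J.S. Liu, W.H. Wong, and A. Kong (1994), *Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes,* Biometrika **81**, 27–40.

[R] J.S. Rosenthal (1993), *Rates of convergence for data augmentation on finite sample spaces,* Ann. Appl. Probab. **3**, 819–839.

[SR] S.K. Sahu and G.O. Roberts (1999), *On convergence of the EM algorithm and the Gibbs sampler,* Statist. Comput. **9**, 55–64.

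[TM] A. Taghvaei and P.G. Mehta (2022), *On the Lyapunov Foster criterion and Poincaré inequality for reversible Markov chains,* IEEE Trans. Automat. Control **67**.

[TW] M.A. Tanner and W.H. Wong (1987), *The calculation of posterior distributions by data augmentation* (with discussion), J. Amer. Statist. Assoc. **82**, 528–550.

[WR] D.B. Woodard and J.S. Rosenthal (2013), *Convergence rate of Markov chain methods for genomic motif discovery,* Ann. Statist. **41**, 91–124.
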